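\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\ind{{\mathbb I}}
\def\FDR{{\rm FDR}}
\def\mFDR{{\rm mFDR}}
\def\FDP{{\rm FDP}}
\def\tC{\widetilde{C}}
\newcommand{\LOND}{\textsc{Lond}}
\newcommand{\LORD}{\textsc{Lord}}

\title{On Online Control of False Discovery Rate by Random Marking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online testing rule accepts or rejects each hypothesis in a stream before seeing the next one. Javanmard and Montanari~\cite{JM15} introduced the rule \LOND{} and established three properties of it. It controls the false discovery rate ($\FDR$) and its marginal version ($\mFDR$). After a harmonic correction, it controls $\FDR$ under any dependency. Under a mixture model, it makes a nearly linear number of discoveries.

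We prove all three properties in about a page, from one observation. If the $k$-th discovery is marked with a suitable probability $w(k)$, the effect of past discoveries on the chance of a new mark cancels. For $w(k)=1/k$, control of $\FDR$ becomes a union bound, and the exact worst case under independence follows as well. For $w(k)$ proportional to $k^{-\kappa}$, the discovery rate follows from two estimates of the probability that nothing is marked. This removes the analysis of discovery times, the longest part of the original argument, and gives a stretched exponential failure probability.
\end{abstract}

\section{Introduction}

An investigator who tests many hypotheses has to limit the errors that accumulate across tests. Suppose that null hypotheses $H_1,H_2,\dotsc$ are presented one at a time with $p$-values $p_1,p_2,\dotsc$, as in the model of Foster and Stine~\cite{FS08}. An online rule picks a level $\alpha_i$ as a function of its earlier decisions, and then decides
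\[
T_i=\ind(p_i\le\alpha_i)\,.
\]
When $T_i=1$, the hypothesis $H_i$ is rejected and we speak of a \emph{discovery}.

The most basic rule is Bonferroni's. It uses fixed levels $\beta_i$ that sum to $\alpha$, and its analysis is a union bound. The \LOND{} rule of Javanmard and Montanari~\cite{JM15} uses the larger level $k\beta_i$ whenever $H_i$ would become the $k$-th discovery. Discoveries therefore make further discoveries more likely, and a proof about \LOND{} has to deal with this feedback.

In this paper we remove the feedback by a thought experiment.
\begin{quote}
\emph{Mark the $k$-th discovery with probability $1/k$. A true null $H_i$ is then marked with probability at most $k\beta_i\cdot(1/k)=\beta_i$, as for Bonferroni. The last marked discovery is uniformly distributed among the discoveries, so the false discovery rate is the chance that this one is false. That chance is at most $\sum_i\beta_i=\alpha$.}
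\end{quote}
The marks are used only in the analysis, and the testing rule is unchanged. Our contributions are the following.
\begin{description}
\item[Control of FDR and mFDR.] The argument above proves \cite[Theorem 2.1]{JM15} under its original hypothesis. One more line proves \cite[Theorem 2.7]{JM15} on arbitrary dependency, and another gives the sharp constant under independence.
\item[Total discovery rate.] A different marking probability proves the nearly linear rate of \cite[Theorem 5.1]{JM15}, in a stronger form, with two displayed inequalities. Most of the saving is here. For error control alone, the known proofs already take a few lines, and ours is not shorter than the best of them.
\item[The rule \LORD.] The same device covers the error guarantees for the second rule of~\cite{JM15}.
\end{description}
Two statements in~\cite{JM15} need a correction in order to be true. We give these in Remarks~\ref{rem:LORD} and~\ref{rem:rate}.

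Section~\ref{sec:main} states the error guarantees, and Section~\ref{sec:comparison} compares our arguments with the earlier ones. Section~\ref{sec:rate} states the discovery rate. Section~\ref{sec:proofs} contains the proofs, which rely on no outside result.

\subsection{Error criteria: FDR and mFDR}

Let $I_0$ be the set of true nulls, so that $\prob(p_i\le x)\le x$ for $i\in I_0$ and $x\ge0$. The numbers of discoveries and of false discoveries up to time $n$ are
\[
D(n)=\sum_{i\le n}T_i\,,\qquad V(n)=\sum_{i\le n,\ i\in I_0}T_i\,.
\]
The criteria of Benjamini and Hochberg~\cite{BH95} and of Foster and Stine~\cite{FS08} are given by
\[
\FDP(n)\equiv\frac{V(n)}{D(n)\vee1}\,,\qquad
\FDR(n)\equiv\E\,\FDP(n)\,,\qquad
\mFDR(n)\equiv\frac{\E V(n)}{\E D(n)+1}\,.
\]
The last quantity is the $\mFDR_1$ of~\cite{JM15}. The definitions there include a supremum over the unknown parameter. Our bounds by $\alpha$ hold for each parameter value, so we fix one and omit it.

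\subsection{Further related work}

\noindent\emph{Proofs for \LOND.} Zrnic, Ramdas and Jordan~\cite{ZRJ21} treat positive dependency, and handle arbitrary dependency through the reshaping inequality of Blanchard and Roquain~\cite{BR08}. Xu and Ramdas~\cite{XR24} recover the latter case from a rule for $e$-values. Fischer, Xu and Ramdas~\cite{FXR24} show that this route also bounds $\E\sup_n\FDP(n)$. A recent concise account is \cite[Appendix E]{GGLS26}. Chen and Arias-Castro~\cite{CA17} study the power of \LOND{} in sparse models by bounding expected discovery times, as in~\cite{JM15}.

\bigskip
\noindent\emph{Randomization.} Reading $\FDR$ as the error probability of one randomly drawn rejection is an idea from the work of Blanchard and Fleuret~\cite{BF07}. Keeping the $k$-th item of a stream with probability $1/k$ is classical reservoir sampling; see~\cite{Vit85}. We are not aware of an earlier use of such marks to cancel the feedback in an online testing rule.

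\bigskip
\noindent\emph{Other online rules.} Further rules with $\FDR$ guarantees are developed in~\cite{JM18,XFR26}. For a fixed horizon and independent $p$-values, \cite{GGLS26} gives a rule that improves on equally weighted \LOND{} and is exact under the global null. The \v{S}id\'ak product in Proposition~\ref{pro:sharp} is familiar from online control of the family-wise error rate~\cite{TR21}.

\subsection{Notations}

We write $p=(p_i)_{i\ge1}$ for the whole sequence of $p$-values, and set
\[
K_i\equiv D(i-1)+1\in\{1,\dotsc,i\}\,,\qquad h_i\equiv\sum_{k=1}^i\frac1k\,.
\]
Thus $H_i$, if rejected, is the $K_i$-th discovery. Throughout, $\alpha\in(0,1)$ and $(\beta_i)_{i\ge1}$ is a deterministic nonnegative sequence with sum $\alpha$. The symbols $\vee$ and $\wedge$ denote maximum and minimum.

\section{Main results}\label{sec:main}

The hypothesis of \cite[Theorem 2.1]{JM15} is that each test is valid given the number of earlier discoveries:
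\begin{equation}\label{eq:cond}
\prob(T_i=1\,|\,K_i)\le\E(\alpha_i\,|\,K_i)\qquad\text{for all } i\in I_0\,.
\end{equation}
Every online rule satisfies it when the $p$-values are independent.

\subsection{\LOND{} algorithm}

\LOND{} uses the levels $\alpha_i=\beta_iK_i$. The following statement contains \cite[Theorem 2.1]{JM15}.

\begin{thm}\label{thm:LOND}
Under condition~\eqref{eq:cond}, \LOND{} satisfies $\FDR(n)\le\alpha$ and $\mFDR(n)\le\alpha$ for every $n\ge1$. Moreover, $\E\sup_n\FDP(n)\le\alpha$.
\end{thm}

If the tests are valid given all earlier decisions, the same proof finds the best constant.

\begin{propo}\label{pro:sharp}
If $\prob(T_i=1\,|\,T_1,\dotsc,T_{i-1})\le\alpha_i$ for all $i\in I_0$, then \LOND{} satisfies
\[
\E\sup_n\FDP(n)\le1-\prod_{i\in I_0}(1-\beta_i)\,.
\]
Equality holds when all nulls are true and the $p$-values are independent and uniform.
\end{propo}

\subsection{\LORD{} algorithm}

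Let $\tau_i$ be the time of the last discovery strictly before $i$, with $\tau_i=0$ if there is none. \LORD{} uses the levels $\alpha_i=\beta_{i-\tau_i}$. We write $t_k\le\infty$ for the time of the $k$-th discovery.

\begin{thm}\label{thm:LORD}
\LORD{} has the following properties.
\begin{enumerate}
\item[$(a)$] If $\prob(T_i=1)\le\E\alpha_i$ for all $i\in I_0$, then $\E V(n)\le\alpha(\E D(n-1)+1)$ for every $n\ge1$. In particular, $\mFDR(n)\le\alpha$.
\item[$(b)$] Under condition~\eqref{eq:cond}, $\E\{\FDP(t_k)\,\ind(t_k<\infty)\}\le\alpha$ for every $k\ge1$.
\end{enumerate}
\end{thm}

\begin{remark}\label{rem:LORD}
In \cite[Theorem 2.4]{JM15}, the hypothesis is~\eqref{eq:cond} with $\tau_{i-1}$ in place of $K_i$. It implies the hypothesis of $(a)$, but it is not sufficient for the conclusion of $(b)$. Appendix~\ref{app:example} gives a counterexample.
\end{remark}

\subsection{Control of FDR under dependency}

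The next statement is \cite[Theorem 2.7]{JM15}, in the stronger form due to~\cite{FXR24}.

\begin{thm}\label{thm:dep}
For any joint distribution of the $p$-values, the rule $\alpha_i=\beta_iK_i/h_i$ satisfies $\E\sup_n\FDP(n)\le\alpha$. In particular, $\FDR(n)\le\alpha$ for every $n\ge1$.
\end{thm}

\section{Comparison with earlier proofs}\label{sec:comparison}

The shortest proof of Theorem~\ref{thm:LOND} known to us is essentially the one in~\cite{JM15}. It bounds $\FDP(n)$ by $\sum_{i\in I_0}T_i/K_i$ and takes expectations term by term. This bound is also what results from applying the union bound to our marks and averaging them out. We therefore claim no saving in length for that theorem taken alone. The difference is that our proof compares $\FDP(n)$ with the probability of a single event, namely that some true null is marked. This yields Proposition~\ref{pro:sharp}, which the termwise bound misses.

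For Theorem~\ref{thm:dep}, the original proof partitions the sample space according to three discovery counts and rearranges the resulting sums. The later proofs are much shorter, and go through a reshaping inequality or a conversion of $p$-values into $e$-values. Ours is a probabilistic form of the Fubini argument behind the reshaping inequality~\cite{BF07,BR08}. It needs no separate lemma, because the marks already supply a random variable with mean $h_i$ that is independent of the data.

For the discovery rate, the only earlier proof we know is the original one. It bounds the tail of each waiting time between discoveries and sums that tail by two integral estimates, one involving the Gamma function. Jensen's inequality then gives a nonlinear recursion for $\E t_k$. An appendix solves the recursion by means of a comparison sequence and an inductive lemma, and Markov's inequality concludes. Our proof has no waiting times and no recursion to solve. It is a Chernoff-type bound, in which the marking probabilities make the estimate for each step independent of the past.

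\section{Total discovery rate}\label{sec:rate}

In the mixture model of~\cite{JM15}, each hypothesis is non-null with probability $\varepsilon>0$. The $p$-values are i.i.d.\ with distribution function $G(x)=(1-\varepsilon)x+\varepsilon F(x)$ on $[0,1]$, where $F$ describes the non-nulls.

\begin{thm}\label{thm:rate}
Suppose that $F(x)\ge\lambda x^\kappa$ for $0\le x<x_0$, where $\lambda,x_0>0$ and $0<\kappa<1$. Run \LOND{} with $\beta_i=Ci^{-\nu}$, where $1<\nu<1/\kappa$ and $C$ normalizes the sum to $\alpha$. Set $\gamma\equiv(1-\kappa\nu)/(1-\kappa)$. Then there are constants $a,b>0$ such that, for every $n\ge1$,
\[
\prob\{D(n)\le an^\gamma\}\le\exp(-bn^{1-\kappa\nu})\,.
\]
\end{thm}

It follows that $\E D(n)\ge a(1-e^{-b})n^\gamma$, and $\gamma$ tends to $1$ as $\nu$ decreases to $1$. By the Borel--Cantelli lemma, almost surely $D(n)>an^\gamma$ for all large $n$. We also recover the inequality of \cite[Theorem 5.1]{JM15}.

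\begin{coro}\label{cor:rate}
In the setting of Theorem~\ref{thm:rate}, there is a constant $\tC>0$ such that
\begin{equation}\label{eq:JMrate}
\prob\big\{D(n)\ge(\delta n/\tC)^\gamma\big\}\ge1-\delta
\end{equation}
for all $n\ge1$ and all $\delta\in(0,1)$ with $\delta\ge\prob\{D(n)=0\}$.
\end{coro}

\begin{remark}\label{rem:rate}
The restriction $\delta\ge\prob\{D(n)=0\}$ is missing from~\cite{JM15}. It is necessary for every choice of $\tC$, since the event in~\eqref{eq:JMrate} forces $D(n)\ge1$. The corollary thus covers every pair $(n,\delta)$ for which~\eqref{eq:JMrate} can hold.
\end{remark}

\section{Proof of theorems}\label{sec:proofs}

Let $U_1,U_2,\dotsc$ be i.i.d.\ uniform on $(0,1)$ and independent of $p$. Given $w:\{1,2,\dotsc\}\to[0,1]$, we say that $H_i$ is \emph{marked} on the event
\[
M_i\equiv\{T_i=1,\ U_i\le w(K_i)\}\,.
\]
Conditional on $p$, the discoveries are marked independently, the $k$-th one with probability $w(k)$. If~\eqref{eq:cond} holds, then conditioning on $K_i$ gives
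\begin{equation}\label{eq:mark}
\prob(M_i)=\E\{T_i\,w(K_i)\}\le\E\{\alpha_i\,w(K_i)\}\qquad\text{for } i\in I_0\,.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:LOND}}

Take $w(k)=1/k$ and condition on $p$. Among the first $d=D(n)$ discoveries, the $k$-th is the last marked one with probability
\[
\frac1k\cdot\frac{k}{k+1}\cdots\frac{d-1}{d}=\frac1d\,.
\]
So $\FDP(n)$ is the conditional probability that the last marked discovery up to time $n$ exists and is false. For any online rule, it follows that
\begin{equation}\label{eq:key}
\E\sup_n\FDP(n)\le\prob\Big(\bigcup_{i\in I_0}M_i\Big)\,.
\end{equation}
For \LOND, \eqref{eq:mark} reads $\prob(M_i)\le\beta_i$, so the right-hand side is at most $\alpha$.

Taking $w=1$ in~\eqref{eq:mark} gives $\E V(n)\le\sum_{i\le n}\beta_i\,\E K_i\le\alpha(\E D(n)+1)$. \qed

\subsection{Proof of Proposition~\ref{pro:sharp}}

Keep $w(k)=1/k$. The variables $(T_j,U_j)_{j<i}$ determine the earlier marks, and given them, a true null $H_i$ is marked with probability at most $\alpha_i/K_i=\beta_i$. Hence no true null is marked with probability at least $\prod_{i\in I_0}(1-\beta_i)$, and~\eqref{eq:key} gives the bound.

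If all nulls are true, $\sup_n\FDP(n)$ is the indicator that some discovery occurs, that is, that $p_i\le\beta_i$ for some $i$. For independent uniform $p$-values this gives equality. \qed

\subsection{Proof of Theorem~\ref{thm:LORD}}

For each $j$, the indices $i$ with $K_i=j$ share the same $\tau_i$. Therefore $\sum_i\alpha_i\,\ind(K_i=j)\le\alpha$. Summing over $j\le K_n$ gives $\sum_{i\le n}\alpha_i\le\alpha K_n$, and taking expectations proves $(a)$.

For $(b)$, mark only the $j$-th discovery. Summing~\eqref{eq:mark} over $i\in I_0$ shows that this discovery exists and is false with probability at most $\alpha$. The variable $\FDP(t_k)\,\ind(t_k<\infty)$ is at most the average of the indicators of these events over $j\le k$. \qed

\subsection{Proof of Theorem~\ref{thm:dep}}

Take $w(k)=1/k$. On $M_i$ we have $K_i\le N_i\equiv i\wedge\lfloor1/U_i\rfloor$. The variable $N_i$ is independent of $p_i$ and has mean $\sum_{k\le i}\prob(U_i\le1/k)=h_i$. Hence, for $i\in I_0$,
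\[
\prob(M_i)\le\prob(p_i\le\beta_iN_i/h_i)\le\beta_i\,\E N_i/h_i=\beta_i\,.
\]
Now apply~\eqref{eq:key} and the union bound. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

Since $G\ge\varepsilon F$ and $G$ is nondecreasing, there is $c>0$ with $G(x)\ge cx^\kappa$ on all of $[0,1]$. The levels lie in this interval, because $\alpha_i\le i\beta_i\le\beta_1\le\alpha$. Set
\[
b\equiv cC^\kappa/4\,,\qquad a\equiv\big((1-\kappa)b\big)^{1/(1-\kappa)}\,,\qquad s\equiv bn^{1-\kappa\nu}\,.
\]
Take $w(k)=k^{-\kappa}/2$, and let $A$ be the event that none of $H_1,\dotsc,H_n$ is marked.

For $i\le n$, the probability of $M_i$ given $(p_j,U_j)_{j<i}$ is $G(\beta_iK_i)K_i^{-\kappa}/2\ge c\beta_i^\kappa/2\ge c\beta_n^\kappa/2$. Hence
\[
\prob(A)\le\exp(-nc\beta_n^\kappa/2)=e^{-2s}\,.
\]
On the other hand, $1-x/2\ge e^{-x}$ on $[0,1]$ and $\sum_{k\le d}k^{-\kappa}\le d^{1-\kappa}/(1-\kappa)$, so
\[
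\prob(A\,|\,p)=\prod_{k\le D(n)}\Big(1-\frac{k^{-\kappa}}2\Big)\ge\exp\Big(-\frac{D(n)^{1-\kappa}}{1-\kappa}\Big)\ge e^{-s}\,\ind\big(D(n)\le an^\gamma\big)\,.
\]
Taking expectations and comparing the two bounds gives $\prob\{D(n)\le an^\gamma\}\le e^{-s}$. \qed

\subsection{Proof of Corollary~\ref{cor:rate}}

Let $\tC\equiv a^{-1/\gamma}\vee\sup_n n\exp(-bn^{1-\kappa\nu})$, which is finite. If $\delta n\le\tC$, the event in~\eqref{eq:JMrate} is $\{D(n)\ge1\}$, and the claim is the assumption on $\delta$. If $\delta n>\tC$, we use $(\delta n/\tC)^\gamma\le an^\gamma$. By Theorem~\ref{thm:rate}, the event then fails with probability at most $\exp(-bn^{1-\kappa\nu})\le\tC/n<\delta$. \qed

\appendix

\section{Counterexample for Remark~\ref{rem:LORD}}\label{app:example}

Run \LORD{} with $\alpha=\beta_1=1/10$ and $\beta_\ell=0$ for $\ell\ge2$. Let $J$ equal $0$ with probability $1/2$, and each of $1,\dotsc,9$ with probability $1/18$. Let $I_0=\{3,6,\dotsc,27\}$ and $p_i=1$ for $i>27$. For $1\le j\le9$, write $E_j\equiv\{J\in\{0,j\}\}$ and define the $j$-th block of three $p$-values as follows.
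\begin{itemize}
\item The non-null values $p_{3j-2}$ and $p_{3j-1}$ equal $0$ on $E_j$, and $1$ otherwise.
\item Given $J$, the value $p_{3j}$ is uniform on $(0,1/10]$ if $J=j$, on $(1/10,1]$ if $J=0$, and on $(0,1]$ otherwise.
\end{itemize}
Since $\prob(J=j\,|\,E_j)=1/10$, each null $p$-value is uniform.

On $E_j$, both non-nulls of block $j$ are rejected, $\alpha_{3j}=1/10$, and $H_{3j}$ is rejected exactly when $J=j$. Outside $E_j$, we have $\alpha_{3j}=0$ and the block contains no discovery. In particular,
\[
E_j=\{\tau_{3j-1}=3j-2\}=\{\tau_{3j}=3j-1\}\,.
\]
For $i=3j$, it follows that $\prob(T_i=1\,|\,\tau_{i-1})=\E(\alpha_i\,|\,\tau_{i-1})=\ind(E_j)/10$. The same holds with $\tau_i$ in place of $\tau_{i-1}$. So the hypothesis of \cite[Theorem 2.4]{JM15} is met under either indexing.

When $J\ne0$ there are exactly three discoveries, one of which is false. When $J=0$ there is no false discovery. Therefore $\E\{\FDP(t_3)\,\ind(t_3<\infty)\}=1/6>\alpha$.

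\begin{thebibliography}{GGLS26}

\bibitem[BF07]{BF07}
G.~Blanchard and F.~Fleuret, \emph{Occam's hammer}, Conference on Learning Theory, 2007. arXiv:math/0608713.

\bibitem[BH95]{BH95}
Y.~Benjamini and Y.~Hochberg, \emph{Controlling the false discovery rate: a practical and powerful approach to multiple testing}, J. Roy. Statist. Soc. B \textbf{57} (1995), 289--300.

\bibitem[BR08]{BR08}
G.~Blanchard and E.~Roquain, \emph{Two simple sufficient conditions for FDR control}, Electron. J. Stat. \textbf{2} (2008), 963--992.

\bibitem[CA17]{CA17}
S.~Chen and E.~Arias-Castro, \emph{Sequential multiple testing}, arXiv:1705.10190 (2017).

\bibitem[FS08]{FS08}
D.~P. Foster and R.~A. Stine, \emph{$\alpha$-investing: a procedure for sequential control of expected false discoveries}, J. Roy. Statist. Soc. B \textbf{70} (2008), 429--444.

\bibitem[FXR24]{FXR24}
L.~Fischer, Z.~Xu and A.~Ramdas, \emph{An online generalization of the (e-)Benjamini--Hochberg procedure}, arXiv:2407.20683 (2024).

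\bibitem[GGLS26]{GGLS26}
A.~Grandhi, W.~Guo, J.~M. Loh and S.~Sarkar, \emph{False discovery rate control in ordered sequential testing: rejection-count and fallback procedures}, arXiv:2611.20490 (2026).

\bibitem[JM15]{JM15}
A.~Javanmard and A.~Montanari, \emph{On online control of false discovery rate}, arXiv:1502.06197 (2015).

\bibitem[JM18]{JM18}
A.~Javanmard and A.~Montanari, \emph{Online rules for control of false discovery rate and false discovery exceedance}, Ann. Statist. \textbf{46} (2018), 526--554.

\bibitem[TR21]{TR21}
J.~Tian and A.~Ramdas, \emph{Online control of the familywise error rate}, Stat. Methods Med. Res. \textbf{30} (2021). arXiv:1910.04900.

\bibitem[Vit85]{Vit85}
J.~S. Vitter, \emph{Random sampling with a reservoir}, ACM Trans. Math. Software \textbf{11} (1985), 37--57.

\bibitem[XFR26]{XFR26}
Z.~Xu, L.~Fischer and A.~Ramdas, \emph{Improving online FDR procedures via online analogs of e-closure and compound e-values}, arXiv:2603.24792 (2026).

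\bibitem[XR24]{XR24}
Z.~Xu and A.~Ramdas, \emph{Online multiple testing with e-values}, AISTATS, 2024. arXiv:2311.06412.

\bibitem[ZRJ21]{ZRJ21}
T.~Zrnic, A.~Ramdas and M.~I. Jordan, \emph{Asynchronous online testing of multiple hypotheses}, J. Mach. Learn. Res. \textbf{22} (2021).

\end{thebibliography}

\end{document}
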